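# A Sharp Gap in the Bias of Nadaraya–Watson Kernel Regression under Lipschitz Assumptions

Claude

*Autonomous unpublished manuscript*

## Abstract

Tosatto, Akrour and Peters bounded the bias of the Gaussian Nadaraya–Watson estimator for a Lipschitz regression function and a log-Lipschitz design density. Their bound has order $h$ for small bandwidths $h$. For every design in $\mathbb R^d$, we determine the best constant that can multiply $h$ at almost every input as $h\to0$. A bound of order $h$ survives exactly when the design is doubling at almost every point. It improves to $o(h)$ exactly when the design is rectifiable. On the unrectifiable part of any design, the constant is almost everywhere at least
$$c_*=\max_{t>0}\frac{t}{1+e^{t^2/2}}=0.3929\ldots$$
A Cantor design shows that this gap is optimal in every dimension.

## 1 Introduction

Kernel regression is used in econometrics, system identification and reinforcement learning. In these applications the inputs often have no density. They may mix discrete and continuous coordinates, lie on a surface, or come from the attractor of a dynamical system. It is therefore useful to know which properties of the design an error guarantee needs.

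We study this question for the estimator of Nadaraya (1964) and Watson (1964) with the Gaussian kernel. For a smooth regression function and a smooth density, its bias has order $h^2$ (Rosenblatt, 1969). Tosatto, Akrour and Peters (2020) assume only that the regression function and the logarithm of the density are Lipschitz at the query point. They give a bound for finite bandwidths, which is asymptotic to $d\sqrt{2/\pi}\,Lh$ as $h\to0$, where $L$ is the Lipschitz constant of the regression function.

At a prescribed point $x$ the order $h$ is unavoidable, as the function $m(z)=|z-x|$ shows under a uniform design. However, that function has large bias only near $x$. We ask what one fixed function can do at almost every input. How far can the assumption on the design be weakened, and when can the bound be lowered?

We answer both questions by computing the optimal constant $\Gamma(x)$ in
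$$\limsup_{h\to0}\frac{|\text{bias at }x|}{h}\le L\,\Gamma(x)\qquad\text{for almost every }x.$$
It is finite exactly at doubling points. It vanishes on the rectifiable part of the design, which is the part made of densities on Lipschitz graphs of dimensions $0,\dots,d$. On the rest of the design it is at least $c_*$. Thus, if a design admits the asymptotic bound $0.39\,Lh$ almost everywhere for all Lipschitz functions, then it is rectifiable and the bias is $o(h)$.

Almost-everywhere consistency under arbitrary designs is classical (Devroye, 1981; Greblicki, Krzyżak and Pawlak, 1984). Rates for local averaging under doubling or singular designs appear in Kpotufe (2011) and Schafgans and Zinde-Walsh (2026), among others. Those results give sufficient conditions. Our contribution is the converse, with exact constants.

The closest earlier work is in geometric measure theory. Marchese and Schioppa (2019) construct Lipschitz functions with prescribed blow-ups. Marchese and Merlo (2022) show that a measure is rectifiable if and only if every Lipschitz function agrees with a $C^1$ function outside a set of arbitrarily small measure. Merlo (2026) gives a rectifiability criterion for pointwise doubling measures in terms of $L^1$ approximation coefficients of Lipschitz functions. We take from these papers the principle that mass spread transversally to the directions of differentiability produces a badly behaved Lipschitz function.

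The bias is only one signed average, so a badly behaved function may still have small bias through cancellation. We rule this out without any density or doubling assumption, and with no loss in the constant. To our knowledge, the formula for $\Gamma$, the two characterizations and the gap are new.

## 2 Preliminaries

Let $(X_i,Y_i)$ be i.i.d., with $X_i\sim\mu$, $Y_i=m(X_i)+\epsilon_i$ and $\mathbb E[\epsilon_i\mid X_i]=0$. We call $\mu$ the *design*. We write $|\cdot|$ for the Euclidean norm, $B(x,r)$ for open balls, $\mathcal H^k$ for Hausdorff measure, and $K(z)=e^{-|z|^2/2}$. The estimator is
$$\hat m_n(x)=\frac{\sum_{i\le n}K((X_i-x)/h)\,Y_i}{\sum_{i\le n}K((X_i-x)/h)}.$$
Following Tosatto et al. (2020), we define the bias as the error that remains when $n\to\infty$ with $h$ fixed. Put
$$Z_x(h)=\int K\Big(\frac{z-x}{h}\Big)d\mu(z),\qquad \mu_{x,h}(A)=\frac{\mu(x+hA)}{Z_x(h)}.$$
Then $\int K\,d\mu_{x,h}=1$, and the bias is
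$$b_h(m,x)=\int\big(m(x+hz)-m(x)\big)K(z)\,d\mu_{x,h}(z).\tag{1}$$

"Almost every" refers to $\mu$. We use the differentiation theorem and the Vitali covering theorem for Radon measures (Mattila, 1995, Chapter 2). In particular, every finite measure $\mu$ satisfies
$$\liminf_{r\to0}r^{-d}\mu(B(x,r))>0\quad\text{for almost every }x.\tag{2}$$

A *tangent measure* at $x$ is a nonzero Radon measure that is a vague limit of $\lambda_j\mu(x+r_j\,\cdot)$, with $\lambda_j>0$ and $r_j\to0$. Dilates of tangent measures are tangent measures. We recall three known results.

**Theorem 1.** *Decomposability Bundle (Alberti and Marchese, 2016).* For every design there is a Borel map $x\mapsto V(x)$ into the linear subspaces of $\mathbb R^d$ with the following properties.

- **(V1)** For every Lipschitz $m$ and almost every $x$, the restriction of $m$ to $x+V(x)$ is differentiable at $x$.
- **(V2)** If $T$ is a finite $\mathbb R^d$-valued measure whose divergence is a finite measure, then $\frac{dT}{d\mu}(x)\in V(x)$ for almost every $x$.
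- **(V3)** For almost every $x$ and every $v\in V(x)$, some finite divergence-free $\mathbb R^d$-valued measure $T$ satisfies $|T-v\mu|(B(x,r))=o(\mu(B(x,r)))$ as $r\to0$.

In that paper, (V1) is Theorem 1.1(i), (V2) is Theorem 5.10 together with Proposition 2.9(i), and (V3) is Theorem 6.4. We write $\pi_x$ for the orthogonal projection onto $V(x)$.

**Theorem 2.** *Converse of Rademacher's Theorem (De Philippis and Rindler, 2016, Theorem 1.14).* Let $\lambda$ be a Radon measure on $\mathbb R^k$. If every Lipschitz function $\mathbb R^k\to\mathbb R$ is differentiable $\lambda$-almost everywhere, then $\lambda$ is absolutely continuous.

**Theorem 3.** *Recentring Tangent Measures (Preiss, 1987; Mattila, 1995, Theorem 14.16).* For almost every $x$, if $\nu$ is a tangent measure at $x$ and $a\in\operatorname{supp}\nu$, then $\nu(a+\cdot)$ is a tangent measure at $x$.

## 3 Main Result

We give two theorems. The first identifies the optimal constant, and the second describes its possible values.

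**Definition 1.** *Weak Lipschitz continuity.* A Borel function $m$ is weak $L$-Lipschitz at $x$ if $|m(z)-m(x)|\le L|z-x|$ for all $z\in\mathbb R^d$.

**Definition 2.** *Doubling point.* A point $x\in\operatorname{supp}\mu$ is doubling if
$$\limsup_{r\to0}\frac{\mu(B(x,2r))}{\mu(B(x,r))}<\infty.$$

**Definition 3.** *Rectifiable part.* A Borel set $A$ is a rectifiable piece if, for some $k\in\{0,\dots,d\}$, it lies in a $k$-dimensional Lipschitz graph and $\mu|_A\ll\mathcal H^k$. For $k=0$ the graph is a point, and for $k=d$ it is $\mathbb R^d$. The rectifiable part $\mathcal R$ is a countable union of rectifiable pieces of the largest possible measure. It is unique up to null sets. The design is *rectifiable* if $\mu(\mathcal R)=1$.

**Definition 4.** *Bias constant.* At a doubling point, let
$$\Gamma(x)=\limsup_{h\to0}\int\operatorname{dist}(z,V(x))\,K(z)\,d\mu_{x,h}(z).$$
At all other points, let $\Gamma(x)=\infty$.

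We use the following assumptions.

- **A1.** $\mu$ is any Borel probability measure on $\mathbb R^d$.
- **A2.** The bandwidths $h_n>0$ satisfy $h_n\to0$ and $h_{n+1}/h_n\to1$.
- **A3.** The noise is bounded, and $nh_n^{d+2}/\log n\to\infty$.

**Theorem 4.** *Matching Bounds on the Bias.* Assume A1.

(i) Let $m$ be Borel and $L>0$. At almost every point $x$ where $m$ is weak $L$-Lipschitz,
$$\limsup_{h\to0}\frac{|b_h(m,x)|}{h}\le L\,\Gamma(x).$$

(ii) Assume also A2, and let $\varepsilon>0$. There are a 1-Lipschitz function $m$ and a Borel function $\theta:\mathbb R^d\to(0,1]$ with $\int(1-\theta)\,d\mu<\varepsilon$ such that
$$\limsup_{n\to\infty}\frac{|b_{h_n}(m,x)|}{h_n}\ge\theta(x)\,\Gamma(x)\quad\text{for almost every }x.$$
If $V(x)=\{0\}$ almost everywhere, one can take $\theta\equiv1$.

**Theorem 5.** *The Gap.* Assume A1.

(i) $\Gamma$ is finite at every doubling point.

(ii) $\Gamma=0$ almost everywhere on $\mathcal R$, and $\Gamma\ge c_*$ almost everywhere outside $\mathcal R$.

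(iii) For every $d\ge1$ and every $c\in[c_*,\infty]$, some compactly supported design has $\Gamma=c$ almost everywhere.

The following consequences do not mention the bundle $V$.

**Corollary 1.** *Limits of Improvement.* Assume A1.

(a) Every Lipschitz function has bias $O(h)$ almost everywhere if and only if almost every point is doubling. At a doubling point $x$ there is a constant $C_x$ such that $|b_h(m,x)|\le C_xLh$ for all $h>0$ and all $m$ that are weak $L$-Lipschitz at $x$.

(b) The following are equivalent:

1. The design is rectifiable.
2. Every Lipschitz function has bias $o(h)$ almost everywhere.
3. For some $c<c_*$, every 1-Lipschitz function satisfies $\limsup_{h\to0}|b_h(m,x)|/h\le c$ almost everywhere.

(c) The equivalence in (b) fails if $c=c_*$ is allowed.

The bounds also hold for the error of the estimator itself.

**Corollary 2.** *Finite Samples.* Assume A1–A3, and let $\hat m_n$ use the bandwidth $h_n$. At almost every point $x$ where $m$ is weak Lipschitz, with probability one,
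$$\limsup_{n\to\infty}\frac{|\hat m_n(x)-m(x)|}{h_n}=\limsup_{n\to\infty}\frac{|b_{h_n}(m,x)|}{h_n}.$$

The proofs are in the Appendix. Corollary 1(a) depends on the tails of the Gaussian, since a compactly supported nonnegative kernel has bias $O(h)$ under any design.

Tosatto et al. (2020) measure Lipschitz constants in the $\ell_1$ norm. Corollary 1 holds in that norm with the same $c_*$. Indeed, the two norms are equivalent, a Euclidean 1-Lipschitz function is 1-Lipschitz for $\ell_1$, and our extremal design lies on a coordinate axis, where the norms agree.

## 4 Examples

Let $\delta_j=1/(j+2)!$, and let $\omega_j$ be independent Bernoulli variables with parameters $p_j$. The *Cantor design* with parameters $(p_j)$ is the law of $\sum_{j\ge1}\omega_j\delta_j$, placed on the first coordinate axis. Its constant is computed in the proof of Theorem 5(iii).

| Design | $\Gamma$ almost everywhere |
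|---|---|
| Any density on $\mathbb R^d$ | $0$ |
| Discrete laws, densities on $C^1$ submanifolds, and their countable mixtures | $0$ |
| Cantor, $p_j=1/2$ | $c_*=0.3929\ldots$ |
| Singular but locally uniform, $d=1$ | $\sqrt{2/\pi}=0.7978\ldots$ |
| Cantor, $p_j=p\in(0,1/2]$ | $\max_{t>0}\,t\big/\big(1+\frac{p}{1-p}e^{t^2/2}\big)$ |
| Cantor, $p_j=1/(j+1)$ | $\infty$ |

*Table 1. The bias constant of several designs.*

The first row contains all the designs considered by Tosatto et al. (2020). The first two rows also follow from classical differentiation theorems.

The third row explains the value of $c_*$. At each small scale the kernel sees at most two clusters of equal mass. If they are $th$ apart, the regression function can differ by $th$ between them, and the far cluster receives the weight $1/(1+e^{t^2/2})$. Theorem 5 says that no unrectifiable design is more favourable.

The fourth row refers to singular non-atomic laws for which $\mu(x+h\,\cdot)/\mu(B(x,h))$ tends to half of Lebesgue measure at almost every $x$. Such laws exist (Preiss, 1987; Freedman and Pitman, 1990). They have $\mu(\mathcal R)=0$, so $\Gamma>0$. This forces $V=\{0\}$, and hence $\Gamma=\sqrt{2/\pi}$. Under these designs every linear function has bias $o(h)$, yet one fixed Lipschitz function attains the limiting constant of Tosatto et al. (2020) at almost every point.

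## References

Alberti, G. and Marchese, A. (2016). On the differentiability of Lipschitz functions with respect to measures in the Euclidean space. *Geom. Funct. Anal.* 26, 1–66.

Ambrosio, L., Fusco, N. and Pallara, D. (2000). *Functions of Bounded Variation and Free Discontinuity Problems.* Oxford University Press.

Bouchitté, G., Buttazzo, G. and Seppecher, P. (1997). Energies with respect to a measure and applications to low dimensional structures. *Calc. Var.* 5, 37–54.

De Philippis, G. and Rindler, F. (2016). On the structure of $\mathcal A$-free measures and applications. *Ann. of Math.* 184, 1017–1039.

Devroye, L. (1981). On the almost everywhere convergence of nonparametric regression function estimates. *Ann. Statist.* 9, 1310–1319.

Freedman, D. and Pitman, J. (1990). A measure which is singular and uniformly locally uniform. *Proc. Amer. Math. Soc.* 108, 371–381.

Greblicki, W., Krzyżak, A. and Pawlak, M. (1984). Distribution-free pointwise consistency of kernel regression estimate. *Ann. Statist.* 12, 1570–1575.

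Kpotufe, S. (2011). $k$-NN regression adapts to local intrinsic dimension. *Advances in Neural Information Processing Systems* 24.

Marchese, A. and Merlo, A. (2022). Characterization of rectifiability via Lusin type approximation. arXiv:2112.15376.

Marchese, A. and Schioppa, A. (2019). Lipschitz functions with prescribed blowups at many points. *Calc. Var.* 58. arXiv:1612.05280.

Mattila, P. (1995). *Geometry of Sets and Measures in Euclidean Spaces.* Cambridge University Press.

Merlo, A. (2026). On the WALA conjecture, Alberti representations and applications. arXiv:2605.29804.

Nadaraya, E. A. (1964). On estimating regression. *Theory Probab. Appl.* 9, 141–142.

Preiss, D. (1987). Geometry of measures in $\mathbb R^n$: distribution, rectifiability, and densities. *Ann. of Math.* 125, 537–643.

Rosenblatt, M. (1969). Conditional probability density and regression estimators. In *Multivariate Analysis II*, 25–31. Academic Press.

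Schafgans, M. and Zinde-Walsh, V. (2026). Multivariate kernel regression in vector and product metric spaces. arXiv:2601.03750.

Tosatto, S., Akrour, R. and Peters, J. (2020). An upper bound of the bias of Nadaraya–Watson kernel regression under Lipschitz assumptions. arXiv:2001.10972. Journal version: *Stats* 4 (2021), 1–17.

Watson, G. S. (1964). Smooth regression analysis. *Sankhyā A* 26, 359–372.

## A Appendix

We first prove six propositions and then the results of Section 3. Propositions 1 and 2 are known facts, included for completeness.

**Proposition 1.** *Doubling Points.* Let $x$ be doubling. Then $\int(1+|z|)K\,d\mu_{x,h}$ is bounded in $h>0$, and
$$\lim_{s\to\infty}\ \sup_{h>0}\int_{|z|>s}(1+|z|)K(z)\,d\mu_{x,h}(z)=0.\tag{3}$$
Every sequence $r_j\to0$ has a subsequence along which $\mu_{x,r_j}$ converges to a tangent measure $\nu$ with $\int K\,d\nu=1$. Every tangent measure at $x$ is a multiple of such a limit and has $0$ in its support.

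*Proof.* Since $\mu$ is finite, the doubling ratio at $x$ is bounded over all radii. Also $Z_x(h)\ge e^{-1/2}\mu(B(x,h))$. Hence there are constants $C,q$ with $\mu_{x,h}(B(0,s))\le Cs^q$ for all $s\ge1$ and $h>0$. This gives the boundedness, (3), and vague precompactness. By (3), every limit has $\int K\,d\nu=1$.

If $\lambda_j\mu(x+r_j\,\cdot)$ tends to a tangent measure, pass to a subsequence along which $\mu_{x,r_j}$ converges. The two nonzero limits are proportional. Finally, doubling gives $\nu(B(0,s))\le C_{s,t}\,\nu(\bar B(0,t))$ for all $s,t>0$, so $0\in\operatorname{supp}\nu$. ∎

**Proposition 2.** *Product Structure.* For almost every $x$, every tangent measure at $x$ has the form
$$\nu=\mathcal H^k|_{V(x)}\otimes\sigma,$$
where $k=\dim V(x)$ and $\sigma$ is a Radon measure on $V(x)^\perp$.

*Proof.* Let $\nu_j=\lambda_j\mu(x+r_j\,\cdot)\to\nu$. Take $v\in V(x)$ and $T$ as in (V3), and let $\varphi\in C_c^1(B(0,s))$. Since $T$ is divergence-free,
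$$\Big|\int v\cdot\nabla\varphi\,d\nu_j\Big|\le\|\nabla\varphi\|_\infty\,\lambda_j\,|T-v\mu|(B(x,sr_j))=o\big(\nu_j(B(0,s))\big)\to0.$$
Thus $\nu$ is invariant under translations in $V(x)$, which gives the product form. ∎

We call $\sigma$ the *transversal factor* of $\nu$. The Gaussian kernel factorizes, so at almost every doubling point
$$\Gamma(x)=\max_\sigma\frac{\int|w|K(w)\,d\sigma(w)}{\int K(w)\,d\sigma(w)},\tag{4}$$
where $\sigma$ ranges over the transversal factors of tangent measures at $x$.

**Proposition 3.** *Two-Point Inequality.* Let $t_*$ maximize $t/(1+e^{t^2/2})$, and put $F(s)=(s-c_*)e^{-s^2/2}$. If $|a|=t_*$, then
$$F(|w|)+F(|w-a|)\ge0\quad\text{for every }w.$$

*Proof.* From $t_*=c_*(1+e^{t_*^2/2})$ we get $F(t_*)=c_*$ and $t_*>2c_*$. For $s\ge c_*$,
$$-1<-s^2e^{-s^2/2}\le F'(s)=\big(1-s(s-c_*)\big)e^{-s^2/2}\le1.$$
If $|w|$ and $|w-a|$ are both at least $c_*$, both terms are nonnegative. Otherwise, by symmetry, assume $|w|<c_*$. Then $F(|w|)\ge|w|-c_*$. Moreover $|w-a|>c_*$ and $\big||w-a|-t_*\big|\le|w|$, so $F(|w-a|)\ge c_*-|w|$. ∎

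**Definition 5.** *A Space of Regression Functions.* Let
$$\mathcal U=\{u\in C^1(\mathbb R^d):\sup|\nabla u|<1\}.$$
Write $\pi\nabla u$ for the field $x\mapsto\pi_x\nabla u(x)$. Let $\mathcal X$ be the closure of $\{(u,\pi\nabla u):u\in\mathcal U\}$ in $C(\mathbb R^d)\times L^2(\mu;\mathbb R^d)$, with locally uniform convergence in the first factor.

The space $\mathcal X$ is completely metrizable. If $(m,\eta)\in\mathcal X$, then $m$ is 1-Lipschitz, and almost everywhere $\eta(x)\in V(x)$ and $|\eta(x)|\le1$.

The next proposition removes the transversal part of a gradient at no cost in the Lipschitz constant. A related approximation is Theorem 3.4 of Marchese and Schioppa (2019). The duality in our proof is the one behind the tangent spaces of Bouchitté, Buttazzo and Seppecher (1997).

**Proposition 4.** *Flattening.* For every $(m,\eta)\in\mathcal X$ there are $u_i\in\mathcal U$ with $u_i\to m$ locally uniformly and $\nabla u_i\to\eta$ in $L^2(\mu)$.

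*Proof.* Let $\mathcal C$ be the closure of the convex set $\{(w,\nabla w):w\in\mathcal U\}$. It suffices to show that $(u,\pi\nabla u)\in\mathcal C$ for each $u\in\mathcal U$.

Suppose this fails. By separation, there are a compactly supported signed measure $\varrho$ and a field $\xi\in L^2(\mu;\mathbb R^d)$ such that the functional $\Lambda(w)=\int w\,d\varrho+\int\nabla w\cdot\xi\,d\mu$ satisfies
$$S:=\sup_{w\in\mathcal U}\Lambda(w)<\int u\,d\varrho+\int\pi\nabla u\cdot\xi\,d\mu.\tag{5}$$
Then $|\Lambda(w)|\le S\|\nabla w\|_\infty$ for $w\in C^1_c$. The Hahn–Banach and Riesz theorems give a vector measure $\tau$ with $|\tau|(\mathbb R^d)\le S$ and $\Lambda(w)=\int\nabla w\cdot d\tau$ on $C_c^1$.

Put $T=\tau-\xi\mu$. Then $\int\nabla w\cdot dT=\int w\,d\varrho$ for $w\in C_c^1$. This identity extends to $w=u$. To see this, multiply $u$ by cutoffs at radii tending to infinity. The gradients stay bounded because $u$ grows at most linearly, so dominated convergence applies.

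Write $T=\zeta\mu+\tau^s$ with $\tau^s\perp\mu$, so that $\tau=(\zeta+\xi)\mu+\tau^s$. By (V2), $\zeta(x)\in V(x)$ almost everywhere. The right side of (5) therefore equals
$$\int\nabla u\cdot d\tau^s+\int\pi\nabla u\cdot(\zeta+\xi)\,d\mu\le|\tau|(\mathbb R^d)\le S,$$
a contradiction. ∎

**Proposition 5.** *Covering.* Let $E'$ have outer measure $\alpha>0$, and let $\mathcal F$ be a family of compact sets. Suppose that for each $x\in E'$ there are $r_j\to0$ and $S_j\in\mathcal F$ with $S_j\subset\bar B(x,r_j)$ and
$$\liminf_j\frac{\mu(S_j)}{\mu(\bar B(x,r_j))}>0.$$
Then $\mathcal F$ contains finitely many disjoint sets of total mass at least $\alpha/2$.

*Proof.* For some $\gamma>0$, the set $E''\subset E'$ on which the lower limit exceeds $\gamma$ has outer measure at least $3\alpha/4$. Suppose finitely many disjoint members have been chosen, and their union $H$ has $\mu(H)<\alpha/2$. Then $E''\setminus H$ has outer measure at least $\alpha/4$.

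The Vitali theorem gives finitely many disjoint closed balls that avoid $H$ and have total mass at least $\alpha/8$, each containing a member of $\mathcal F$ with at least a fraction $\gamma$ of its mass. Adding these members increases $\mu(H)$ by at least $\gamma\alpha/8$. The process therefore reaches $\alpha/2$ in finitely many steps. ∎

We next build a local perturbation with large bias. As in Marchese and Schioppa (2019), it is supported in a slab elongated along $V(x)$. The fraction $\kappa$ of the slab's mass on which the bias is large must not depend on the elongation.

**Proposition 6.** *Local Perturbation.* Assume A2. For almost every $x$ and every $c\in(0,\Gamma(x))$, there is $\kappa=\kappa(x,c)>0$ such that for every $\varepsilon>0$ one can find

- a radius $R$ and compact sets $Q\subset\Sigma\subset\bar B(0,R)$,
- a $C^1$ function $\psi$ vanishing outside $\Sigma$, with $|\nabla\psi|\le1+\varepsilon$ and $|\pi_x\nabla\psi|\le\varepsilon$,
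- terms $r_j\to0$ of the sequence $(h_n)$,

with the following properties, where $\psi_j(z)=r_j\psi((z-x)/r_j)$.

- **(P1)** $\liminf_j\mu(x+r_j\Sigma)/\mu(\bar B(x,Rr_j))>0$.
- **(P2)** For large $j$, $\mu(x+r_jQ)\ge\kappa\,\mu(x+r_j\Sigma)$.
- **(P3)** For large $j$, $|b_{r_j}(\psi_j,y)|\ge c\,r_j$ at every $y\in x+r_jQ$.

*Proof.* Fix $x$ satisfying (2) and Proposition 2. Write $V=V(x)$ and $z=v+w$ with $v\in V$, $w\in V^\perp$. Balls in these subspaces are denoted by $B_V$ and $B_\perp$. Fix a $C^1$ function $\chi:V\to[0,1]$ that equals 1 for $|v|\le1$ and 0 for $|v|\ge2$.

Up to a translation, $\psi$ will have the form
$$\psi(v+w)=\chi(v/\ell)\,g(w),\qquad g\in C_c^1(V^\perp),\quad g\ge0,\quad|\nabla g|\le1.\tag{6}$$
We choose $g$ and $\kappa$ independently of $\varepsilon$. The gradient bounds then hold for large $\ell$.

If $\nu_j$ is any positive multiple of $\mu(x+r_j\,\cdot)$, then (P3) follows from
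$$J_j(y):=\int\big(\psi(y)-\psi(z)-c\big)K(z-y)\,d\nu_j(z)>0\quad\text{for all }y\in Q.\tag{7}$$
By A2, any sequence of scales tending to zero can be replaced by terms of $(h_n)$ whose ratios to the original scales tend to 1. This does not change vague limits.

*Step 1: a sufficient condition.* Suppose some tangent measure $\nu=\lim\nu_j$, with transversal factor $\sigma$, has a point $a\in\operatorname{supp}\sigma$ such that
$$\int(|w-a|-c)K(w-a)\,d\sigma(w)\in(0,\infty].\tag{8}$$
Choose $R_0>c$ so that the integral over $B_\perp(a,R_0)$ is already positive. Let $g$ be a sufficiently fine mollification of $(R_0-|w-a|)_+$, supported in $\bar B_\perp(a,R_0+1)$. The two inequalities
$$g(a')>c,\qquad\int_{\bar B_\perp(a,R_0+1)}\big(g(a')-g(w)-c\big)K(w-a')\,d\sigma(w)>0\tag{9}$$
hold at $a'=a$. By continuity they hold on $\bar B_\perp(a,\rho)$ for some $\rho\in(0,1)$. Put
$$Q=\bar B_V(0,\ell)+\bar B_\perp(a,\rho),\qquad\Sigma=\bar B_V(0,2\ell)+\bar B_\perp(a,R_0+1).$$
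Since $\nu$ is a product, the ratio $\nu(\operatorname{int}Q)/\nu(\Sigma)$ is positive and independent of $\ell$. Let $\kappa$ be half of it. Vague convergence gives (P1) and (P2).

For $y\in Q$ we have $\psi(y)>c$, so the integrand in (7) is positive outside the compact set $\Sigma$. Let $y_j\to y$ in $Q$, and let $a'$ be the component of $y$ in $V^\perp$. Then
$$\begin{aligned}\liminf_jJ_j(y_j)&\ge\int\big(\psi(y)-\psi(z)-c\big)K(z-y)\,d\nu(z)\\&\ge(2\pi)^{k/2}\int\big(g(a')-g(w)-c\big)K(w-a')\,d\sigma(w)>0.\end{aligned}$$
The second line uses $\psi(y)=g(a')$, $\psi(v+w)\le g(w)$ and (9). Compactness of $Q$ now gives (7) for large $j$.

*Step 2: doubling points.* At a doubling point, (4) and Proposition 1 give (8) with $a=0$.

*Step 3: points that are not doubling.* Put $M=8^d(2+e^{288c^2})$. The ratios
$$q_i=\frac{\mu(B(x,2^{1-i}))}{\mu(B(x,2^{-i}))}$$
are unbounded, while $\liminf q_i\le2^d$ by (2). Hence $q_i>M\ge q_{i+1}$ for infinitely many $i$. This gives radii $\rho_j\to0$ for which the measures $\tilde\nu_j=\mu(x+\rho_j\,\cdot)/\mu(B(x,\rho_j))$ satisfy
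$$\tilde\nu_j(B(0,\tfrac12))\ge1/M,\qquad\tilde\nu_j(B(0,1))=1,\qquad\tilde\nu_j(B(0,2))>M.\tag{10}$$

*Case A: the masses $\tilde\nu_j(B(0,s))$ are bounded in $j$ for every $s$.* A subsequence converges to a tangent measure $\nu$ with
$$\nu(\bar B(0,\tfrac12))>0,\qquad\nu(B(0,1))\le1,\qquad\nu(\bar B(0,2))\ge M.$$
Its transversal factor $\sigma$ has a support point $a$ with $|a|\le\frac12$. The inclusions
$$B_V(0,\tfrac14)+B_\perp(a,\tfrac14)\subset B(0,1),\qquad\bar B(0,2)\subset\bar B_V(0,2)+B_\perp(a,3)$$
give $\sigma(B_\perp(a,3))\ge8^{-d}M\,\sigma(B_\perp(a,\frac14))$.

Dilate $\nu$ and $a$ by the factor $8c$, so that these two radii become $24c$ and $2c$. The integral in (8) is then at least
$$c\,\sigma(B_\perp(a,2c))\Big[(8^{-d}M-1)e^{-288c^2}-1\Big]>0,$$
and Step 1 applies.

*Case B: along a subsequence, $\tilde\nu_j(B(0,s_0))\to\infty$ for some $s_0$.* Pass to a further subsequence that converges vaguely on $B(0,1)$ to a finite measure $\nu$. By (10) and (2), some $z_0\in\bar B(0,\frac12)$ has $\liminf_{r\to0}r^{-d}\nu(B(z_0,r))>0$.

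Choose $g$ as in (6), supported in $\bar B_\perp(0,4c)$, with $g>c$ on $\bar B_\perp(0,2c)$. Let $\psi_0$ be given by (6), and put
$$Q_0=\bar B_V(0,\ell)+\bar B_\perp(0,2c),\qquad\Sigma_0=2Q_0.$$
There are arbitrarily small $s>0$ with
$$\nu(z_0+\tfrac s4\Sigma_0)>8^{-d}\,\nu(z_0+s\Sigma_0).$$
Otherwise iteration would contradict the choice of $z_0$. Fix such an $s$ with $z_0+s\Sigma_0\subset B(0,\frac34)$.

Let $\psi,Q,\Sigma$ be the translates of $\psi_0,Q_0,\Sigma_0$ by $z_0/s$. Put $R=3/(4s)$, and choose terms $r_j$ of $(h_n)$ with $r_j/(s\rho_j)\to1$. Since $\frac14\Sigma_0\subset\operatorname{int}Q_0$, vague convergence gives (P1) and (P2) with $\kappa=8^{-d}$.

Finally, let $\nu_j=\mu(x+r_j\,\cdot)/\mu(B(x,\rho_j))$. For large $j$ we have $\nu_j(\Sigma)\le1$, so
$$J_j(y)\ge\big(\min_Q\psi-c\big)\int K(z-y)\,d\nu_j(z)-\max\psi.$$
The $\nu_j$-mass of the fixed ball $B(0,2s_0/s)$ tends to infinity. Hence the right side tends to infinity uniformly in $y\in Q$, which proves (7). ∎

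### Proof of Theorem 4(i)

Let $A$ be the set of points where $m$ is weak $L$-Lipschitz. It is closed, and $m|_A$ has an $L$-Lipschitz extension $\tilde m$. It suffices to consider a doubling point $x\in A$ that is a density point of $A$, satisfies Proposition 2, and satisfies (V1) for $\tilde m$.

We have $m=\tilde m$ on $A$ and $|m(z)-\tilde m(z)|\le2L|z-x|$ everywhere. By density and Proposition 1,
$$\frac{|b_h(m,x)-b_h(\tilde m,x)|}{h}\le2L\int|z|\,\mathbf 1_{\{x+hz\notin A\}}K(z)\,d\mu_{x,h}(z)\to0.$$

Let $p\in V(x)$ be the gradient of $\tilde m$ at $x$ along $V(x)$. Then
$$\Big|\frac{\tilde m(x+hz)-\tilde m(x)}h-p\cdot z\Big|\le L\operatorname{dist}(z,V(x))+e_h(z),$$
where $0\le e_h(z)\le2L|z|$ and $e_h\to0$ locally uniformly. By (3), $\int e_hK\,d\mu_{x,h}\to0$. Also $\int(p\cdot z)K\,d\mu_{x,h}\to0$, because this integral vanishes for every limit measure by Proposition 2. Integrating the last display against $K\,d\mu_{x,h}$ proves the claim. ∎

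### Proof of Theorem 4(ii)

We show that a generic element $(m,\eta)$ of $\mathcal X$ works, with $\theta=1-|\eta|$. The use of continuity points in a Baire argument follows Alberti and Marchese (2016).

For a rational $c>0$ and an integer $N$, define
$$D_N(m,x)=\sup_{n\ge N}\frac{|b_{h_n}(m,x)|}{h_n},\qquad\phi_{m,\eta}(x)=\mathbf 1_{\{\Gamma(x)>c\}}\Big(c\,(1-|\eta(x)|)-D_N(m,x)\Big)_+,$$
and let $\Phi(m,\eta)=\int\phi_{m,\eta}\,d\mu$.

*Step 1: continuity points.* If $(m_i,\eta_i)\to(m,\eta)$ in $\mathcal X$, then $b_h(m_i,x)\to b_h(m,x)$ for all $h$ and $x$. Hence $\liminf_iD_N(m_i,x)\ge D_N(m,x)$, and dominated convergence gives
$$\int(\phi_{m_i,\eta_i}-\phi_{m,\eta})_+\,d\mu\to0.$$
Thus $\Phi$ is upper semicontinuous, and its continuity points form a residual set. At a continuity point the integrals also converge, so
$$\phi_{m_i,\eta_i}\to\phi_{m,\eta}\ \text{ in }L^1(\mu)\quad\text{whenever }(m_i,\eta_i)\to(m,\eta).\tag{11}$$

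We claim that $\Phi=0$ at every continuity point. Suppose instead that $(m,\eta)$ is a continuity point and that $E=\{\phi_{m,\eta}\ge\delta\}$ has positive measure for some $\delta>0$. Then there are $\kappa_0>0$ and a set $E'\subset E$ of outer measure $\alpha>0$ such that every $x\in E'$

- is a density point of $E$,
- is a Lebesgue point of $z\mapsto\pi_z$, and
- satisfies Proposition 6 with $\kappa(x,c)\ge2\kappa_0$.

*Step 2: local perturbations.* Let $\beta\in(0,1)$. By Proposition 4, choose $u\in\mathcal U$ with $|u-m|\le\beta$ on $B(0,1/\beta)$ and $\|\nabla u-\eta\|_{L^2}\le\beta$.

For $x\in E'$, apply Proposition 6 with $\beta$ in place of $\varepsilon$, and put
$$\varphi=(1-\beta)(1-|\nabla u(x)|)\,\psi_j,\qquad S=x+r_j\Sigma,\qquad G=(x+r_jQ)\cap E.$$
For all large $j$ we have $r_j=h_n$ with $n\ge N$, and the following hold.

1. $|\varphi|\le\beta$, and $|\nabla u|+|\nabla\varphi|<1$ on $S$.
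2. $\int_S|\pi\nabla\varphi|^2d\mu\le4\beta^2\mu(S)$.
3. $\mu(G)\ge\kappa_0\,\mu(S)$.
4. $|b_{r_j}(\varphi,y)|/r_j\ge c\,(1-|\nabla u(y)|-2\beta)$ for all $y\in G$.

Item 1 follows from continuity of $\nabla u$ and the bound $|\nabla\varphi|\le(1-\beta^2)(1-|\nabla u(x)|)$. Item 2 follows from $|\pi_z\nabla\varphi(z)|\le\beta+2\|\pi_z-\pi_x\|$, the Lebesgue point property and (P1). Item 3 follows from density, (P1) and (P2). Item 4 follows from (P3) and continuity of $\nabla u$.

*Step 3: random signs.* By (P1) and Proposition 5, there are finitely many such triples $(\varphi_i,S_i,G_i)$ with disjoint $S_i$ and $\sum_i\mu(S_i)\ge\alpha/2$. For signs $s_i=\pm1$, put
$$\tilde u=u+\sum_is_i\varphi_i,\qquad\tilde\eta=\pi\nabla\tilde u.$$
By items 1 and 2, $\tilde u\in\mathcal U$, and
$$|\tilde u-u|\le\beta,\qquad\|\tilde\eta-\eta\|_{L^2}\le3\beta,\qquad\|\tilde\eta-\nabla u\|_{L^2}\le4\beta.$$

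Choose the signs independently and uniformly. Let $y\in G_i$, and let $r$ be the scale of $\varphi_i$. By linearity, $b_r(\tilde u,y)=a+s_i\,b_r(\varphi_i,y)$, where $a$ does not depend on $s_i$. Therefore $|b_r(\tilde u,y)|\ge|b_r(\varphi_i,y)|$ with probability at least $\frac12$.

By Fubini's theorem and items 3 and 4, some choice of signs gives a set $G'\subset E$ with $\mu(G')\ge\kappa_0\alpha/4$ on which
$$D_N(\tilde u,y)\ge c\,(1-|\nabla u(y)|-2\beta).$$
On $G'$ we then have $\phi_{\tilde u,\tilde\eta}\le c\,(|\nabla u-\tilde\eta|+2\beta)$, while $\phi_{m,\eta}\ge\delta$. Hence
$$\|\phi_{m,\eta}-\phi_{\tilde u,\tilde\eta}\|_{L^1}\ge\delta\kappa_0\alpha/4-6c\beta.$$
As $\beta\to0$ we have $(\tilde u,\tilde\eta)\to(m,\eta)$, while $\delta,\kappa_0,\alpha$ stay fixed. This contradicts (11) and proves the claim.

*Step 4: conclusion.* The map $(m,\eta)\mapsto\mu\{|\eta|\ge1\}$ is upper semicontinuous. It vanishes on the dense set of pairs $(u,\pi\nabla u)$, so it vanishes on a residual set.

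Intersect this set with the sets of continuity points of $\Phi$ for all $c$ and $N$. By Baire's theorem the intersection is dense. Since $(0,0)\in\mathcal X$, it contains a pair $(m,\eta)$ with $\|\eta\|_{L^2}<\varepsilon$.

Put $\theta=1-|\eta|$, redefined as 1 on the null set where it is not positive. For all rational $c>0$ and all $N$, we have $D_N(m,x)\ge c\,\theta(x)$ almost everywhere on $\{\Gamma>c\}$. This is the stated bound. If $V=\{0\}$ almost everywhere, then $\eta=0$. ∎

### Proof of Theorem 5

Part (i) follows from Proposition 1.

*Part (ii), on $\mathcal R$.* Let $A$ be a rectifiable piece of dimension $k$. At almost every $x\in A$, the measures $h^{-k}\mu(x+h\,\cdot)$ converge to a positive finite multiple of $\mathcal H^k$ on the approximate tangent plane $T_x$. Also, each Lipschitz function is differentiable along $T_x$ at almost every $x\in A$. These facts follow from Theorems 2.83 and 2.90 of Ambrosio, Fusco and Pallara (2000) and the density theorem.

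Such points are doubling. The proof of Theorem 4(i), with $T_x$ in place of $V(x)$, shows that every Lipschitz function has bias $o(h)$ almost everywhere on $A$. Theorem 4(ii), with $h_n=1/n$, then forces $\Gamma=0$ almost everywhere on $A$.

*Part (ii), outside $\mathcal R$.* We show that almost every point with $\Gamma(x)<c_*$ lies in $\mathcal R$. Such a point is doubling. We may assume that it satisfies Proposition 2 and Theorem 3.

Let $\sigma$ be a transversal factor at $x$, and suppose its support contains a point $a\ne0$. After a dilation we may assume $|a|=t_*$. By Theorem 3, $\sigma(a+\cdot)$ is also a transversal factor. Applying (4) to both gives
$$\int F(|w|)\,d\sigma(w)<0,\qquad\int F(|w-a|)\,d\sigma(w)<0.$$
Their sum contradicts Proposition 3. Every tangent measure at $x$ is therefore a multiple of $\mathcal H^k|_{V(x)}$. By Proposition 1, for all small $r$,
$$\mu\big\{z\in\bar B(x,2r):\operatorname{dist}(z-x,V(x))\ge r/10\big\}<\mu(B(x,r/10)).\tag{12}$$

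Consider the Borel set of points that satisfy (12) for all sufficiently small dyadic $r$. It is a countable union of Borel sets $A$, each with a dyadic $r_0$ and a subspace $W$ such that

- (12) holds for all $x\in A$ and all dyadic $r\le r_0$,
- $\operatorname{diam}A\le r_0$, and
- $\dim V(x)=\dim W=:k$ and $\|\pi_x-\pi_W\|\le1/20$ for all $x\in A$.

Here $\pi_W$ is the orthogonal projection onto $W$. It suffices to show that each such $A$ is a rectifiable piece.

Suppose distinct $x,y\in A$ satisfy $\operatorname{dist}(y-x,W)\ge|y-x|/2$. Choose a dyadic $r$ with $r/2<|y-x|\le r$. Then $\operatorname{dist}(y-x,V(x))>r/5$, so $B(y,r/10)$ lies in the set on the left of (12). Thus
$$\mu(B(y,r/10))<\mu(B(x,r/10)).$$
Exchanging $x$ and $y$ gives the opposite inequality, a contradiction. Hence $A$ lies in a Lipschitz graph over $W$. This finishes the case $k=0$.

For $k\ge1$, let $\lambda$ be the image of $\mu|_A$ under $\pi_W$, and let $f:W\to\mathbb R$ be Lipschitz. By (V1), $f\circ\pi_W$ is differentiable along $V(x)$ at almost every $x\in A$. Since $\pi_W:V(x)\to W$ is an isomorphism, $f$ is differentiable at $\pi_Wx$. Theorem 2 shows that $\lambda$ is absolutely continuous. Projections preserve $\mathcal H^k$-null sets, so $\mu|_A\ll\mathcal H^k$.

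*Part (iii).* Take a Cantor design from Section 4 and a point $x$ of its support. Let $C_j$ be the set of support points that share the first $j$ digits $\omega_1,\dots,\omega_j$ with $x$, and let $A_j=C_{j-1}\setminus C_j$. Since $\sum_{i>j}\delta_i\le\delta_j/(j+2)$,
$$|z-x|\le\frac{\delta_j}{j+2}\ \text{ on }C_j,\qquad\big||z-x|-\delta_j\big|\le\frac{\delta_j}{j+2}\ \text{ on }A_j.$$
In particular, $\mu(B(x,\delta_j/2))=\mu(C_j)$.

First let $p_j=p\in(0,\frac12]$. Then $\mu(C_{j-1})\le\mu(C_j)/p$, so $x$ is doubling. For small $h$, choose $j$ with
$$\sqrt{\delta_j\delta_{j+1}}\le h<\sqrt{\delta_{j-1}\delta_j}.$$
As $h\to0$, the sets $C_j$ and $A_j$ have diameter $o(h)$. The distance from $x$ to the rest of the support, divided by $h$, tends to infinity. Thus every tangent measure is supported on at most two points, and Proposition 2 gives $V=\{0\}$ almost everywhere.

By (3), with $t=\delta_j/h$,
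$$\int|z|K\,d\mu_{x,h}=\frac{t}{1+\frac{\mu(C_j)}{\mu(A_j)}\,e^{t^2/2}}+o(1).$$
The ratio $\mu(C_j)/\mu(A_j)$ equals $p/(1-p)$ if the $j$th digit of $x$ is 1, and $(1-p)/p$ otherwise. Almost every $x$ has infinitely many digits equal to 1, and the range of $t$ exhausts $(0,\infty)$ as $j\to\infty$. Therefore
$$\Gamma(x)=\max_{t>0}\frac{t}{1+\frac p{1-p}e^{t^2/2}}\quad\text{for almost every }x.$$
This expression is continuous in $p$, equals $c_*$ at $p=\frac12$, and tends to infinity as $p\to0$. It takes every value in $[c_*,\infty)$.

Now let $p_j=1/(j+1)$. By the second Borel–Cantelli lemma, almost every $x$ again has infinitely many digits equal to 1. At each such index $j$,
$$\frac{\mu(B(x,2\delta_j))}{\mu(B(x,\delta_j/2))}\ge\frac{\mu(C_{j-1})}{\mu(C_j)}=j+1.$$
So $x$ is not doubling, and $\Gamma(x)=\infty$. ∎

### Proof of Corollary 1

(a) At a doubling point, (1) and Proposition 1 give $|b_h(m,x)|\le Lh\int|z|K\,d\mu_{x,h}\le C_xLh$. Conversely, the function from Theorem 4(ii) has $\limsup_{h\to0}|b_h(m,x)|/h=\infty$ at almost every point that is not doubling.

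(b) Statement 1 implies statement 2 by Theorems 4(i) and 5(ii), and statement 2 implies statement 3. Suppose $a=1-\mu(\mathcal R)>0$ and $0\le c<c_*$. Apply Theorem 4(ii) with $\varepsilon=a(1-c/c_*)$. Then $\theta>c/c_*$ on a set of positive measure outside $\mathcal R$. By Theorem 5(ii), $\theta\Gamma>c$ almost everywhere on that set, so statement 3 fails.

(c) The Cantor design with $p_j=\frac12$ has $\Gamma=c_*$ almost everywhere. It is not rectifiable by Theorem 5(ii), and it satisfies the bound with $c=c_*$ by Theorem 4(i). ∎

### Proof of Corollary 2

Fix $x$ satisfying (2) at which $m$ is weak Lipschitz. Write $h=h_n$ and $Z=Z_x(h)$. For large $n$ we have $Z\ge c_xh^d$, where $c_x>0$.

The variables $K_i=K((X_i-x)/h)$ and $K_i(Y_i-m(x))$ are bounded uniformly in $n$. Their second moments are $O(Z)$, and their means are $Z$ and $Zb_h(m,x)$. By Bernstein's inequality, for each $\varepsilon\in(0,1)$, either sample mean deviates from its expectation by more than $\varepsilon hZ$ with probability at most $2\exp(-c'\varepsilon^2nh^{d+2})$, for some $c'>0$ independent of $n$.

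These probabilities are summable by A3. The Borel–Cantelli lemma gives, almost surely,
$$\hat m_n(x)-m(x)=(1+o(1))\,b_{h_n}(m,x)+o(h_n),$$
which proves the claim. ∎
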